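# Beating a random partition in the maximum graph partition problem with small parts of arbitrary sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum graph partition problem (GPP) with prescribed relative part sizes $\mu_1\ge\dots\ge\mu_k$. A random partition has approximation ratio $1-\gamma$, where $\gamma=\sum_i\mu_i^2$. We determine by how much this ratio can be improved in polynomial time, for every fixed size vector whose largest entry is below a small absolute constant. The best improvement has order
$$\gamma^2\ln(1/\gamma)+\gamma\mu_1^2\ln^2(1/\gamma).$$
It equals $(2+o(1))\,\gamma\sum_i\mu_i^2\ln(1/\mu_i)$ when $\mu_1\to0$ and $\mu_1^2\ln(1/\gamma)=o(\gamma)$. Our algorithm meets all sizes exactly. Its optimality assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The same upper bound holds unconditionally for the vector lifting semidefinite relaxation.

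We also show that on regular graphs Sotirov's matrix lifting relaxation gives an improvement of $(1-o(1))\gamma^2\ln(1/\gamma)$ as $\mu_1\to0$, and that this fails for general graphs.

**Keywords:** graph partition, maximum $k$-cut, matrix lifting, vector lifting, semidefinite programming, unique games

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with nonnegative edge weights, and let $m_1\ge\dots\ge m_k$ be positive integers with sum $n$. The *maximum graph partition problem* asks for a partition of $V$ into parts of sizes $m_1,\dots,m_k$ that cuts as much weight as possible.

We scale the weighted adjacency matrix $A$ so that its entries sum to one, and put
$$\mathcal T:=\{Q\in\mathbb R^{n\times k}: Q\ge0,\ Q\mathbf 1=\mathbf 1,\ Q^{\mathrm T}\mathbf 1=m\},\qquad c(Q):=\operatorname{tr}(Q^{\mathrm T}AQ).$$
Partitions are the integral points of $\mathcal T$, and the problem reads
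$$(\mathrm{GPP})\qquad \max\{1-c(X):X\in\mathcal T\text{ integral}\}.$$
Let $\mu:=m/n$ and $\gamma:=\sum_i\mu_i^2$. A random partition cuts at least a fraction $1-\gamma$ of the weight in expectation. We say that an algorithm has *advantage* $a$ if its expected approximation ratio is at least $1-\gamma+a$.

Two semidefinite programming (SDP) relaxations are standard for general sizes. The matrix lifting relaxation of Sotirov [15] has order $n$:
$$(\mathrm{GPP_{RS}})\qquad\max\Big\{1-\operatorname{tr}(AY):\ \operatorname{diag}(Y)=\mathbf 1,\ \operatorname{tr}(JY)=\sum_im_i^2,\ kY-J\succeq0,\ Y\ge0\Big\}.$$
The vector lifting relaxation $\mathrm{GPP_{ZWN}}$ is that of Wolkowicz and Zhao [16] with nonnegativity constraints. By [15, Theorem 3], its feasible points can be described by a unit vector $z_0$ and vectors $z_{ui}$ with nonnegative inner products such that
$$\sum_iz_{ui}=z_0,\qquad\sum_uz_{ui}=m_iz_0,\qquad\langle z_{ui},z_{uj}\rangle=0\quad(i\ne j).\tag{1}$$
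Its objective is $1-\operatorname{tr}(AY)$, where $y_{uv}=\sum_i\langle z_{ui},z_{vi}\rangle$. Sotirov proved that $\mathrm{GPP_{ZWN}}$ dominates $\mathrm{GPP_{RS}}$. She found the two bounds to be close in experiments, although $\mathrm{GPP_{RS}}$ sees the sizes only through $k$ and $\gamma$. This raises two questions. Which features of the size vector govern the approximability of the GPP? How much of it do these relaxations capture?

For the maximum $k$-cut problem, which has no size constraints, Frieze and Jerrum [8] obtained the ratio $1-1/k+(2+o(1))\ln k/k^2$. Khot, Kindler, Mossel, and O'Donnell [10] showed that this is asymptotically optimal under Khot's Unique Games Conjecture (UGC) [9]. For equal sizes, Andersson [2] obtained an advantage of order $k^{-3}$. For general sizes, Ageev and Sviridenko [1] obtained the ratio $1/2$.

Raghavendra and Tan [14] introduced the use of conditioning in the Lasserre hierarchy for cardinality constraints. The case $k=2$ is studied further in [3, 4, 7]. We know of no earlier result that determines the order of the best advantage for general sizes.

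### Main results and outline

Define
$$L:=\ln\frac1\gamma,\qquad W:=2\sum_i\mu_i^2\ln\frac1{\mu_i},\qquad\Phi:=\gamma W,\qquad\Psi:=\gamma\mu_1^2L^2 .$$
We have $\mu_1^2\le\gamma\le\mu_1$. This and Jensen's inequality give $\gamma L\le W\le2\gamma L$.

**Theorem 1.** *For every $\varepsilon>0$ there are $\mu_0>0$ and $C$ such that the following holds whenever $\mu_1\le\mu_0$.*

*(i) A randomized algorithm has advantage $\max\{(1-\varepsilon)\Phi,\Psi/3\}$ on all graphs. Its running time is $n^{\mathrm{poly}(1/\gamma)}$ times a polynomial in the input length.*

*(ii) Fix $\mu$ and let $\alpha:=1-\gamma+(1+\varepsilon)\Phi+C\Psi$. Under the UGC it is NP-hard to approximate the GPP with $m=n\mu$ within $\alpha$. Unconditionally, there are instances whose optimum is at most $\alpha$ times the value of $\mathrm{GPP_{ZWN}}$. Both statements hold for graphs whose minimum weighted degree is at least $1-\varepsilon$ times the average.*

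Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best advantage is therefore $\Theta(\Phi+\Psi)$ for every fixed $\mu$ with small $\mu_1$. No assumption is made on the ratios between the sizes. The best advantage is $(1+o(1))\Phi$ when $\mu_1\to0$ and $\mu_1^2L=o(\gamma)$. Here are three examples.

- For equal sizes it is $(2+o(1))\ln k/k^2$.
- For sizes proportional to $k,k-1,\dots,1$ it is $(32/9+o(1))\ln k/k^2$.
- Suppose that $N$ parts have relative size $\mu_1$ and the others contribute negligibly to $\gamma$. The best advantage is $(2+o(1))N^2\mu_1^4\ln(1/\mu_1)$ for $N\gg\ln(1/\mu_1)$. It is $\Theta(N\mu_1^4\ln^2(1/\mu_1))$ for $N=O(\ln(1/\mu_1))$.

Our second theorem concerns the two relaxations themselves. Here the sizes are part of the input.

**Theorem 2.** *For every $\varepsilon>0$ there is $\mu_0>0$ with the following property. If $\mu_1\le\mu_0$, one can find in randomized polynomial time a partition whose expected value is at least $1-\gamma+a$ times the value of the relaxation, with $a$ as follows.*

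*(i) For $\mathrm{GPP_{RS}}$, on graphs whose minimum weighted degree is at least $\vartheta$ times the average, $a=(2\vartheta-1-\varepsilon)\gamma^2L$. If the $n$ valid inequalities $Y\mathbf 1\le m_1\mathbf 1$ are added, then $a=(2\vartheta-1-\varepsilon)\,2\gamma^2\ln(1/\mu_1)$.*

*(ii) For $\mathrm{GPP_{ZWN}}$, on all graphs, $a=\gamma^2\big(\frac12\ln(\gamma/\mu_1^2)-\varepsilon L\big)$.*

On nearly regular graphs, matrix lifting thus recovers asymptotically at least half of $\Phi$. With the added inequalities it meets the bound of Theorem 1(ii) asymptotically when $\mu_1=\gamma^{1-o(1)}$.

In Section 2 we reduce rounding to the construction of one random vector for each part. In Section 3 we prove Theorem 1(i). In Section 4 we prove Theorem 2 and show that part (i) needs a condition on the degrees. In Section 5 we prove Theorem 1(ii).

### Notation

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $e_i$ for a standard basis vector. For $x\in\mathbb R^n$ let $\bar x:=\frac1n\sum_ux_u$. We put $d:=A\mathbf 1$ and $Q_0:=\mathbf 1\mu^{\mathrm T}$, so that $c(Q_0)=\gamma$. To *pad* a positive semidefinite matrix with diagonal at most one means to raise its diagonal entries to one.

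Throughout, $\delta\in(0,1/100)$ is fixed and small in terms of $\varepsilon$, and $\gamma$ is sufficiently small in terms of $\delta$. Asymptotic notation refers to $\gamma\to0$ and is uniform in the instance. As is customary, we assume that semidefinite programs are solved exactly, and that Gaussian variables are sampled and integrated exactly.

## 2 From random vectors to partitions

### 2.1 Fractional partitions

The first lemma is the pipage rounding of [1].

**Lemma 3.** *Given $Q\in\mathcal T$, one can find in polynomial time a partition $X$ with $c(X)\le c(Q)$.*

*Proof.* The fractional entries of $Q$ form a bipartite graph on the rows and columns with no vertex of degree one. Take a cycle in it, and let $\Delta$ have entries $+1$ and $-1$ alternately along the cycle. Each nonzero column of $\Delta$ has the form $e_u-e_v$, and $A$ has zero diagonal. So $c(\Delta)\le0$, and $c$ is concave in the direction $\Delta$. Move to the better end of the feasible segment. This makes another entry integral, and we repeat. □

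For a feasible point of a relaxation put $\sigma:=\operatorname{tr}(AY)\ge0$. We say that the point *yields gain* $a\ge0$ if we can sample $Q\in\mathcal T$ with
$$\mathbb E\,c(Q)\le\gamma-a+\sigma/2 .$$
Lemma 3 then gives a partition of expected value at least $(1-\gamma+a)(1-\sigma)$. All gains that we seek are at most $\gamma^2L^2$. Hence $Q_0$ suffices unless
$$\sigma\le2\gamma^2L^2,\tag{2}$$
and we assume (2) whenever we round a point.

Let $I:=\{i:\mu_i\ge\gamma/L\}$. The parts outside $I$ contribute at most $\gamma/L$ to $\gamma$, and at most $4\gamma=o(W)$ to $W$.

A random vector $x\in\mathbb R^n$ is *admissible* for $i\in I$ if

- $\mathbb Ex=0$;
- $\bar x=0$ and $\|x\|_\infty\le\gamma^{-2}$ always;
- with probability at least $1-\gamma^{10}$, all entries of $x$ lie in $[-1-\delta,\ \mu_i^{-1+\delta/4}]$.

**Lemma 4.** *Suppose that for each $i\in I$ we can sample an admissible $x^i$ with $\mathbb E\,(x^i)^{\mathrm T}Ax^i\le-g_i\le0$. Then we can sample $Q\in\mathcal T$ with*
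$$\mathbb E\,c(Q)\le\gamma-(1-7\delta)\sum_{i\in I}\mu_i^2g_i+O(\gamma^4).$$

*Proof.* Sample the $x^i$ independently, and let $x^i=0$ for $i\notin I$. Put $r:=\sum_i\mu_ix^i$, $\theta:=1/(1+3\delta)$, and
$$\hat q_{ui}:=\mu_i\big(1+\theta(x^i_u-r_u)\big).$$
The matrix $\hat Q$ has the required row and column sums. By independence,
$$\mathbb E\,c(\hat Q)=\gamma+\theta^2\sum_i\mu_i^2(1-2\mu_i+\gamma)\,\mathbb E\,(x^i)^{\mathrm T}Ax^i\le\gamma-(1-7\delta)\sum_{i\in I}\mu_i^2g_i .$$
It remains to remove negative entries. The rows of $\hat Q$ have $\ell_1$-norm at most $3\gamma^{-2}$, so $|c(\hat Q)|\le9\gamma^{-4}$.

Since $|I|\le L/\gamma$, all $x^i$ lie in their ranges with probability at least $1-\gamma^8$. For the next estimate, replace $x^i$ by zero when it is out of range. Then $|\mathbb Ex^i_u|\le\gamma^8$ and $\mathbb E|x^i_u|\le3$. The summands $\mu_ix^i_u$ are bounded by $\gamma^{\delta/8}$ in absolute value, and their variances sum to at most $3\gamma^{\delta/8}$. Bernstein's inequality gives $\Pr(r_u>\delta)\le\exp(-\gamma^{-\delta/10})$.

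Let $B:=\{u:r_u>\delta\}$. By Markov's inequality, the following event has probability at least $1-2\gamma^8$: all $x^i$ are in range, $|B|\le\gamma^8n$, and $\sum_{u\in B}d_u\le\gamma^8$. Outside this event we return $Q_0$, at an expected cost of $O(\gamma^4)$.

On the event, replace the rows in $B$ by $\mu^{\mathrm T}$. Every entry of column $i$ is now at least $\delta\theta\mu_i$. Then add $\frac1n\sum_{u\in B}(\hat q_{ui}-\mu_i)$ to every entry of column $i$. This number has absolute value at most $2\gamma^6\mu_i$, so the resulting matrix $Q$ lies in $\mathcal T$. Finally,
$$|c(Q)-c(\hat Q)|\le6\gamma^{-2}\sum_{u,i}d_u|q_{ui}-\hat q_{ui}|=O(\gamma^4).\qquad\square$$

### 2.2 A function of a Gaussian variable

Given a large number $H$, define $\tau>0$ by $\tau^2=2(1-\delta)\ln H$. Let
$$\psi(t):=\min\{\max\{t-\tau,0\},1\},\qquad f:=M\psi^2,$$
where $M$ is chosen so that $\mathbb Ef(g)=1$ for a standard Gaussian $g$. For standard Gaussians $g,g'$ with correlation $\rho$, let $K(\rho):=\mathbb Ef(g)f(g')-1$.

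**Lemma 5.** *For large $H$ we have $M\le H^{1-\delta/2}$. Moreover $K(\rho)=\sum_{j\ge1}a_j^2\rho^j$, where $\sum_ja_j^2\le M$, $a_1\ge\tau$, and $a_2\ge1$. For $0\le r\le1$,*
$$1+K(-r)\le e^{-\tau^2r}.\tag{3}$$

*Proof.* We have $1/M\ge\Pr(g\ge\tau+1)=e^{-\tau^2/2-O(\tau)}$. The $a_j$ are the normalized Hermite coefficients of $f$, so $\sum_j a_j^2\le\mathbb Ef^2\le M$. Also $a_1=\mathbb E\,gf(g)$ and $a_2=\mathbb E\,(g^2-1)f(g)/\sqrt2$, and $f$ vanishes below $\tau$.

Let $\varphi_\rho$ be the density of $(g,g')$. For $x,y\ge\tau\ge1$ and $0\le r<1$,
$$-\frac{\partial}{\partial r}\ln\varphi_{-r}(x,y)=\frac{(x+ry)(y+rx)}{(1-r^2)^2}-\frac r{1-r^2}\ge\frac{\tau^2}{(1-r)^2}-\frac r{1-r}\ge\tau^2.$$
So $\varphi_{-r}\le e^{-\tau^2r}\varphi_0$ on the support of $f(x)f(y)$. This gives (3), with the case $r=1$ following by continuity. □

## 3 Vector lifting SDP relaxations

For a feasible point of $\mathrm{GPP_{ZWN}}$, define $P\in\mathcal T$ by $p_{ui}:=\langle z_0,z_{ui}\rangle=\|z_{ui}\|^2$. Let $p$ be the first column of $P$, and put
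$$B:=PP^{\mathrm T},\qquad R:=Y-B,\qquad y'_{uv}:=\langle z_{u1},z_{v1}\rangle,\qquad R':=Y'-pp^{\mathrm T}.$$
It follows from (1) that $R\succeq0$, $R'\succeq0$, $\operatorname{diag}(Y)=\mathbf 1$, and $0\le Y'\le Y$. Also $s:=Y\mathbf 1/n$ equals $P\mu$, and the entries of both $Y$ and $B$ have mean $\gamma$.

### 3.1 Two cases with a large gain

**Lemma 6.** *If $c(P)\ge L^{-4}$ or $d^{\mathrm T}s\le(1-\delta)\gamma$, then the point yields gain $\gamma^2L^2$.*

*Proof.* Suppose that $c(P)\ge L^{-4}$. Let $g$ be a Gaussian vector whose covariance is $R$ padded, and put $\chi_u:=\operatorname{sign}g_u$. For $u\ne v$,
$$\mathbb E\chi_u\chi_v=\tfrac2\pi\arcsin(y_{uv}-b_{uv})\le y_{uv}-\tfrac2\pi b_{uv}.$$
In particular $\mathbb E\bar\chi^2\le\gamma$. The vector $x:=(\chi-\bar\chi\mathbf 1)/2$ is admissible for every $i\in I$, and
$$4\,\mathbb Ex^{\mathrm T}Ax\le\sigma-\tfrac2\pi c(P)+2\sqrt\gamma+\gamma\le-\tfrac12L^{-4}.$$
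Lemma 4 gives a gain of order $\gamma L^{-4}$, which exceeds $\gamma^2L^2$.

Otherwise $c(P)<L^{-4}$ and $d^{\mathrm T}s\le(1-\delta)\gamma$. For $Q:=(1-t)Q_0+tP$ we have
$$c(Q)=(1-t)^2\gamma+2t(1-t)d^{\mathrm T}s+t^2c(P)\le\gamma-2t\delta\gamma+t^2L^{-4}.$$
The choice $t=\delta\gamma L^4$ gives the gain $\delta^2\gamma^2L^4\ge\gamma^2L^2$. □

### 3.2 Conditioning

The next lemma uses the conditioning method of [5, 14]. We include the argument to show that the number of rounds does not depend on $k$.

**Lemma 7.** *Within the time bound of Theorem 1(i), one can sample a feasible point of $\mathrm{GPP_{ZWN}}$ such that $1-\mathbb E\sigma$ is at least the optimum of the GPP, and with probability at least $1-\gamma^2$*
$$\frac1{n^2}\sum_{u,v}|R_{uv}|\le\gamma^{14},\qquad\frac1{n^2}\sum_{u,v}|R'_{uv}|\le\gamma^{14}.\tag{4}$$

*Proof.* Let $t:=\lceil\gamma^{-30}\rceil$. Solve the Lasserre relaxation [12] of degree $2t+4$ for the GPP in the 0/1 variables $x_{ui}$, including the equations $x_{ui}x_{uj}=0$ for $i\ne j$. In one step, choose a uniformly random vertex $v$, sample its part from its marginal distribution, and condition on the outcome. This preserves the objective in expectation. After at most $t$ steps the degree is still at least four, so the second moments are feasible for $\mathrm{GPP_{ZWN}}$.

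Conditioning on $v$ decreases $\sum_i\operatorname{Var}(x_{ui})$ in expectation by
$$\sum_{i,j}\frac{\operatorname{Cov}(x_{ui},x_{vj})^2}{p_{vj}}\ge\sum_i\frac{\operatorname{Cov}(x_{ui},x_{vi})^2}{p_{vi}}\ge\max\{R_{uv}^2,(R'_{uv})^2\}.$$
Here terms with zero denominator are omitted, and we used the Cauchy–Schwarz inequality with $\sum_ip_{vi}=1$. The potential $\frac1n\sum_{u,i}\operatorname{Var}(x_{ui})$ lies in $[0,1]$. So if we stop after a uniformly random number of steps in $\{0,\dots,t-1\}$, the mean of the right-hand side over $u,v$ has expectation at most $1/t$. Markov's inequality and the Cauchy–Schwarz inequality give (4). □

### 3.3 The rounding

We multiply two independent random vectors. The first depends on the marginals $P$ and has nonnegative covariances. The second is a function of a Gaussian vector, and it cancels these covariances on the edges. The mean of the product still fluctuates with the first factor. Subtracting this mean produces the gain.

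**Lemma 8.** *Assume (2), (4), and $n\ge\gamma^{-14}$. Let $i\in I$ and $\lambda:=2(1-\delta)\ln(1/\mu_i)$. For each of the following bounds, we can sample a vector $x$ that is admissible for $i$ and satisfies it:*
$$\text{(a)}\ \ \mathbb Ex^{\mathrm T}Ax\le-\lambda(2d^{\mathrm T}s-\gamma)+o(\gamma),\qquad\text{(b)}\ \ \mathbb Ex^{\mathrm T}Ax\le-\lambda^2\mu_1(2d^{\mathrm T}p-\mu_1)+o(\gamma).$$

*Proof.* Take $H=1/\mu_i$ in Lemma 5. Then $\tau^2=\lambda$, $(1-\delta)L\le\lambda\le3L$, and $M\le(L/\gamma)^{1-\delta/2}$. Let $\xi_1,\dots,\xi_k$ be independent variables of mean zero with values in $\{-L^{-2},L^2\}$. They have variance one. Put $w_u:=\max\{\sqrt{p_u},1/\lambda\}$, and define

| | $\beta$ | $\tilde y_{uv}$ | $\tilde b_{uv}$ |
|---|---|---|---|
| (a) | $\sqrt\lambda\,P\xi$ | $y_{uv}$ | $b_{uv}$ |
| (b) | $\lambda\xi_1p$ | $y'_{uv}/(w_uw_v)$ | $p_up_v/(w_uw_v)$ |

In both cases $\tilde Y-\tilde B$ is positive semidefinite with diagonal at most one. Let $\rho$ be this matrix padded. We have $0\le\tilde y_{uv}\le\lambda^2y_{uv}$ and $-3/L\le\beta_u\le3L^3$. By (4), the mean of $|\rho_{uv}|$ is at most $\lambda^2\gamma^{14}+1/n\le\gamma^{13}$.

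Let $g$ be a Gaussian vector with covariance $\rho$, independent of $\xi$. We take
$$q_u:=(1+\beta_u)f(g_u),\qquad x:=q-\bar q\,\mathbf 1 .$$

*Admissibility.* Clearly $\bar x=0$ and $\mathbb Ex=0$. Also $0\le q_u\le(1+3L^3)M\le\min\{\mu_i^{-1+\delta/4},\gamma^{-1}\}$. Write $\bar q=1+\bar\beta+S$. Given $\xi$, the variable $S$ has mean zero, and $|\operatorname{Cov}(q_u,q_v)|\le\gamma^{-2}|\rho_{uv}|$ by Lemma 5. Hence
$$\mathbb ES^2\le\gamma^{11}.\tag{5}$$
In case (b), $\bar\beta\le3L^3\mu_1=o(1)$. In case (a), $\bar\beta=\sqrt\lambda\,\mu^{\mathrm T}\xi$, and Hoeffding's inequality gives $\Pr(\bar\beta>\delta/2)\le\exp(-\Omega(\gamma^{-1}L^{-5}))$. So $\bar q\le1+\delta$ with probability at least $1-\gamma^{10}$, and $x$ is admissible.

*The value.* The numbers $h_{uv}:=\mathbb E\beta_u\beta_v$ lie in $[0,\lambda^2]$. We claim that
$$1+h_{uv}\le e^{\lambda\tilde b_{uv}}.\tag{6}$$
In case (a), $h_{uv}=\lambda\tilde b_{uv}$. In case (b), $h_{uv}=\lambda^2p_up_v$. If $p_u,p_v\ge\lambda^{-2}$, this equals $(\lambda\tilde b_{uv})^2$, and we use $1+t^2\le e^t$ for $t\ge0$. Otherwise $w_uw_v\le1/\lambda$, so $h_{uv}\le\lambda\tilde b_{uv}$. This proves (6).

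Next, for $u\ne v$,
$$1+K(\rho_{uv})\le e^{-\lambda\tilde b_{uv}}+(\lambda+M)\tilde y_{uv}.\tag{7}$$
For $\rho_{uv}<0$ this follows from (3), since $e^{-t}$ is 1-Lipschitz on $t\ge0$. For $\rho_{uv}\ge0$ we have $K(\rho_{uv})\le M\tilde y_{uv}$ and $1\le e^{-\lambda\tilde b_{uv}}+\lambda\tilde y_{uv}$.

By (6) and (7),
$$\mathbb Eq_uq_v=(1+h_{uv})(1+K(\rho_{uv}))\le1+L^{O(1)}My_{uv}.$$
With (2), this gives $\mathbb Eq^{\mathrm T}Aq\le1+o(\gamma)$. Let $\hat x:=q-(1+\bar\beta)\mathbf 1$. Since $\mathbb E(q\mid\xi)=\mathbf 1+\beta$,
$$\mathbb E\hat x^{\mathrm T}A\hat x=\mathbb Eq^{\mathrm T}Aq-1-2\,\mathbb E\big(\bar\beta\,d^{\mathrm T}\beta\big)+\mathbb E\bar\beta^2 .$$
The last two terms sum to $-\lambda(2d^{\mathrm T}s-\gamma)$ in case (a), and to $-\lambda^2\mu_1(2d^{\mathrm T}p-\mu_1)$ in case (b). Finally, $x=\hat x-S\mathbf 1$ and $\|\hat x\|_\infty\le\gamma^{-1}$. By (5), replacing $\hat x$ with $x$ changes the expectation by $o(\gamma)$. □

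*Proof of Theorem 1(i).* If $n<\gamma^{-14}$, enumerate all partitions. Otherwise apply Lemma 7, and use $Q_0$ if (4) fails. It suffices to show that a point satisfying (4) yields each of the gains $(1-11\delta)\Phi$ and $0.4\Psi$. Indeed, the definition of gain is linear in $\sigma$, so averaging over the sampled point loses only a factor $1-\gamma^2$.

By Lemma 6 we may assume that $c(P)<L^{-4}$ and $d^{\mathrm T}s>(1-\delta)\gamma$. Lemma 8(a) and Lemma 4 give the gain
$$(1-7\delta)(1-2\delta-o(1))(1-\delta)\,\gamma\sum_{i\in I}2\mu_i^2\ln\frac1{\mu_i}\ge(1-11\delta)\Phi .$$
If $\mu_1^2L<\gamma$, then $\Psi<\Phi$ and we are done. Let $\mu_1^2L\ge\gamma$. If $d^{\mathrm T}p\ge\frac34\mu_1$, then Lemma 8(b) and Lemma 4 give the gain $(1-7\delta)(1-\delta)^2(\frac12-o(1))\Psi\ge0.4\Psi$.

If $d^{\mathrm T}p<\frac34\mu_1$, put $x:=p-\mu_1\mathbf 1$ and $Q:=Q_0+t\,x(e_1-\mu)^{\mathrm T}$. Then $Q\in\mathcal T$ for $0\le t\le1$. We have $d^{\mathrm T}x\le-\mu_1/4$, $\ \mu_1-\gamma\ge\mu_1/2$, and $x^{\mathrm T}Ax\le c(P)+\mu_1^2\le2L^{-4}$. Hence
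$$c(Q)=\gamma+2t(\mu_1-\gamma)\,d^{\mathrm T}x+t^2\|e_1-\mu\|^2x^{\mathrm T}Ax\le\gamma-t\mu_1^2/4+2t^2L^{-4}.$$
The choice $t=\mu_1^2L^4/16$ gives the gain $\mu_1^4L^4/128\ge\Psi$. □

## 4 Matrix lifting and vector lifting without conditioning

Without (4), the mean of the vector $(f(g_u))_u$ fluctuates. We show that this fluctuation can be subtracted at negligible cost.

*Proof of Theorem 2.* We may assume that $a>0$, since otherwise $Q_0$ suffices. Let $Y$ come from an optimal solution, and put $s:=Y\mathbf 1/n$. Then $s\le h\mathbf 1$ for $h=\sqrt\gamma$, because $Y\succeq0$. With the added inequalities, and for $\mathrm{GPP_{ZWN}}$, we take $h=\mu_1$ instead.

The matrix $(I_n-J/n)Y(I_n-J/n)$ has entries $y_{uv}-s_u-s_v+\gamma$. Divide it by $1+\gamma$ and pad it to obtain $\rho$. The row sums of $\rho$ are nonnegative, and
$$\rho_{uv}\ge-2h,\qquad\frac1n\sum_v|\rho_{uv}|\le4h,\qquad\frac1{n^2}\sum_{u,v}|\rho_{uv}|\le4\gamma .$$
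We apply Lemma 5 with a large $H\le1/h$, chosen below. Then $Mh\le\gamma^{\delta/4}$. Let $g$ be Gaussian with covariance $\rho$, and put
$$F_u:=f(g_u)-1,\qquad S:=\bar F,\qquad\kappa_u:=\mathbb EF_uS=\frac1n\sum_vK(\rho_{uv}).$$
For $-2h\le t\le1$ we have $K(t)-a_1^2t\ge t^2(a_2^2-2Mh)\ge0$. Therefore $0\le\kappa_u\le4Mh$.

Next, $K(t)\le a_1^2t+Mt^2$, and
$$\sum_{u,v}A_{uv}\rho_{uv}=\frac{\sigma-2d^{\mathrm T}s+\gamma}{1+\gamma},\qquad M\sum_{u,v}A_{uv}\rho_{uv}^2\le3M(\sigma+4h\,d^{\mathrm T}s+\gamma^2)=o(d^{\mathrm T}s+\gamma).$$
So if $d^{\mathrm T}s\ge\vartheta\gamma$ and $2\vartheta-1\ge\delta$, then
$$\mathbb EF^{\mathrm T}AF\le-(2\vartheta-1-o(1))\tau^2\gamma.\tag{8}$$
We use $x:=F-S\phi$ for a deterministic vector $\phi\ge0$ with $\bar\phi=1$. Then $\bar x=0$, $\mathbb Ex=0$, and
$$\mathbb Ex^{\mathrm T}Ax=\mathbb EF^{\mathrm T}AF-2\phi^{\mathrm T}A\kappa+\bar\kappa\,\phi^{\mathrm T}A\phi.\tag{9}$$

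(i) Take $H=1/h$ and $\phi=\mathbf 1$. Since $d_u\ge\vartheta/n\ge1/(2n)$, inequality (8) holds, and the last two terms of (9) have a nonpositive sum.

The spectral norm of $\rho$ is at most $4hn$. So
$$\sqrt{1+S}=\Big(\frac Mn\sum_u\psi(g_u)^2\Big)^{1/2}$$
is a $2\sqrt{Mh}$-Lipschitz function of a standard Gaussian vector, and its second moment is one. By Gaussian concentration [6], $|S|\le\delta$ with probability at least $1-\gamma^{10}$. Thus $x$ is admissible for every $i\in I$. Lemma 4 gives the gain $(2\vartheta-1-O(\delta))\,2\gamma^2\ln(1/h)$.

(ii) By Lemma 6 we may assume that (8) holds with $\vartheta=1-\delta$. Take $H=(\gamma/\mu_1^2)^{1/4}$. Then $H\le1/\mu_1$, and $H\ge\gamma^{-\varepsilon/2}$ because $a>0$.

If $\bar\kappa\le\gamma$, take $\phi=\mathbf 1$. The last two terms of (9) then sum to at most $\gamma=o(\tau^2\gamma)$. Otherwise take $\phi=\kappa/\bar\kappa$. They then sum to $-\bar\kappa\,\phi^{\mathrm T}A\phi\le0$. In both cases $\phi_u\le4M\mu_1/\gamma$, and so $\|x\|_\infty\le\gamma^{-2}$.

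Since $|f'|\le2M$, the variable $S$ is a $4M\sqrt\gamma$-Lipschitz function of a standard Gaussian vector. Hence $|S|\le4ML\sqrt\gamma$ with probability at least $1-2e^{-L^2/2}$. In that event $|S\phi_u|\le16LM^2/H^2\le16LH^{-\delta}\le\delta$ for all $u$. So $x$ is admissible for every $i\in I$, and Lemma 4 gives the gain $(1-O(\delta))\frac12\gamma^2\ln(\gamma/\mu_1^2)$. This suffices, since $\ln(\gamma/\mu_1^2)\le L$. □

The logarithmic factor in part (i) can be lost on irregular graphs.

**Proposition 9.** *Let $k\ge5$ and $m=(3q,q,\dots,q)$ with $q$ sufficiently large. For the star on $n$ vertices, the optimum is at most $1-\gamma+6\gamma^2$ times the value of $\mathrm{GPP_{RS}}$, even if $Y\mathbf 1\le m_1\mathbf 1$ is added.*

*Proof.* Here $\gamma=(k+8)/(k+2)^2$, so $1/(k-1)<\gamma<\mu_1$. Let $Y$ be block diagonal, with block $1$ for the center and $(1-b)I_{n-1}+bJ$ for the leaves. Choose $b$ so that $\operatorname{tr}(JY)=\gamma n^2$. Then $b\to\gamma$ as $q\to\infty$, and the row sum inequalities hold for large $q$.

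If a vector $x$ has entry $x_0$ at the center and sum $x_1$ over the leaves, then
$$x^{\mathrm T}Yx\ge x_0^2+\frac{x_1^2}{k-1}\ge\frac{(x_0+x_1)^2}k .$$
So $Y$ is feasible, and its value is one. The optimum is $(n-q)/(n-1)$, which tends to $1-\gamma+6/(k+2)^2<1-\gamma+6\gamma^2$. □

For these sizes, Theorem 2(ii) gives $a=(\frac12-o(1))\gamma^2\ln k$ on all graphs. So the worst-case advantages of the two liftings can differ by an unbounded factor.

## 5 Hard instances

We use a long code reduction as in [10]. The new ingredient is the distribution on which it is based. We place groups of consecutive parts in separate regions of the graph. Each region is made slightly denser than average, so that a partition cannot profit from concentrating a part in one region.

### 5.1 Three tools

A *unique game* with $N$ labels is a distribution on constraints $(w,v,\pi)$, where $w\ne v$ are vertices and $\pi$ is a permutation of $[N]$. We assume that $(w,v,\pi)$ and $(v,w,\pi^{-1})$ are equally likely. A labeling $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(w))$. The *value* of the game is the largest probability that a labeling satisfies a random constraint.

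- The UGC [9] asserts that for every $\zeta>0$ there is $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. As usual, the distribution may be taken to be uniform on a list of constraints.
- Khot and Vishnoi [11, Theorem 1.4 and Section 3] construct, for every $\zeta>0$, a game of value at most $\zeta$ with the following property. Each vertex $v$ has an orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$, and $\langle w_a,v_{\pi(a)}\rangle\ge1-\zeta$ for every constraint and every $a$.
- Let $(\Omega,\nu)$ be a finite probability space, and let $F:\Omega^N\to[0,1]$ have mean $q$ and orthogonal decomposition $\sum_{U\subseteq[N]}F_U$. The degree-$p$ influence of coordinate $a$ is $\sum_{U\ni a,\,|U|\le p}\|F_U\|^2$. For $r\in(0,1)$ and $\eta>0$ there are $p$ and $\iota>0$, independent of $N$ and $F$, such that
$$\sum_Ur^{|U|}\|F_U\|^2\le q^{2/(1+r)}+\eta\tag{10}$$
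whenever all degree-$p$ influences are at most $\iota$. This is the Majority Is Stablest theorem [13, Theorem 4.4], combined with the hypercontractive bound $q^{2/(1+r)}$ on the noise stability of a Gaussian set of measure $q$.

### 5.2 The construction

**Blocks.** Let $D:=L/\delta^3$. Scan the parts in order of decreasing size, and close a block as soon as its total size is at least $D$ times that of its first part. Since $D\mu_1<1$, at least one block is closed. Add any leftover parts to the first block. Call the blocks $I_1,I_2,\dots$, and let
$$t_j:=\sum_{i\in I_j}\mu_i,\qquad T:=\sum_jt_j^2,\qquad\nu_j(i):=\mu_i/t_j\le1/D\quad(i\in I_j).$$
Let $\omega_j$ be the largest relative size in $I_j$. Then $t_1\le(2D+1)\mu_1$, and $t_j\le(D+1)\omega_j$ for $j\ge2$. Also, block $j-1$ contributes at least $D\omega_j^2$ to $\gamma$. Hence
$$T/D\le(1+o(1))\gamma+5D\mu_1^2.\tag{11}$$
In particular, $T$ and all $t_j$ are $o(1)$.

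**Pairs of parts in a block.** Fix $j$ and write $\nu=\nu_j$. For $Z\ge1$ put
$$c_i:=\frac{2\nu(i)}{Z+\sqrt{Z^2-4\nu(i)}},$$
so that $c_i(Z-c_i)=\nu(i)$. The sum of the $c_i$ is at least one for $Z=1$, and it tends to zero as $Z\to\infty$. So we can choose $Z=\sum_ic_i$.

Let $\Pi_j$ give probability $c_ic_{i'}$ to each pair $i\ne i'$ in $I_j$, and probability zero to the diagonal. Both marginals of $\Pi_j$ are $\nu$. Its Markov operator is similar to a positive semidefinite matrix of rank one minus $\operatorname{Diag}(c_i^2/\nu(i))$. Since $c_i\le(1+o(1))\nu(i)$, all its eigenvalues other than the eigenvalue one lie in $[-r,0]$, where $r:=(1+\delta)/D$.

**Pairs of blocks.** Let
$$\Gamma:=tt^{\mathrm T}+\delta\sum_jt_j^2(e_j-t)(e_j-t)^{\mathrm T}.\tag{12}$$
Its entries are $t_jt_{j'}\big(1+\delta(T-t_j-t_{j'})\big)$, plus $\delta t_j^2$ on the diagonal. Thus $\Gamma$ is a probability distribution with both marginals $t$, and $\Gamma_{jj}\le(1+2\delta)t_j^2$.

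**The test.** Sample $(j,j')$ from $\Gamma$. If $j\ne j'$, sample $x\sim\nu_j^N$ and $x'\sim\nu_{j'}^N$ independently. If $j=j'$, sample the pairs $(x_a,x'_a)$ independently from $\Pi_j$. In either case
$$x_a\ne x'_a\quad\text{for all }a\in[N].\tag{13}$$

**The graph.** Given a unique game, let $\Pr(v)$ be the marginal probability of its vertex $v$. For each triple $(v,j,x)$ with $x\in I_j^N$, create $n\Pr(v)\,t_j\,\nu_j^N(x)$ copies. For fixed $\mu$ and $N$, a polynomially bounded $n$ makes all these numbers integers.

To sample an edge, choose $w$ from the marginal distribution. Choose two constraints $(w,v,\pi)$ and $(w,v',\pi')$ independently given $w$, and run the test. Join uniformly random copies of $(v,j,x\circ\pi^{-1})$ and $(v',j',x'\circ\pi'^{-1})$. The matrix $A$ is the distribution of this ordered pair.

Each end of the edge is uniform on the $n$ vertices. With enough copies, loops carry an arbitrarily small fraction of every degree. Deleting the loops and rescaling multiplies all cut values and all SDP values by the same factor, so we keep them in the analysis. Rounding the weights to nearby rationals changes all values by an arbitrarily small amount.

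### 5.3 The analysis

**Lemma 10.** *If the value of the game is sufficiently small in terms of $\mu$ and $\delta$, then every partition $X$ with sizes $n\mu$ satisfies*
$$c(X)\ge\gamma-(1+12\delta)\Phi-12\delta^{-3}\Psi .$$

*Proof.* Let $F^v_{ji}(x)$ be the fraction of the copies of $(v,j,x)$ that lie in part $i$. Let $\hat F^w_{ji}(x)$ be the average of $F^v_{ji}(x\circ\pi^{-1})$ over the constraints $(w,v,\pi)$ at $w$. Then $c(X)=\mathbb E_wc_w$, where
$$c_w:=\sum_i\mathbb E\,\hat F^w_{ji}(x)\hat F^w_{j'i}(x')$$
and the expectation is over the test.

Choose $p$ and $\iota$ so that (10) holds for all $\nu_j$ with $\eta=\gamma^4/k$. Call $w$ *bad* if some $\hat F^w_{ji}$ has a degree-$p$ influence greater than $\iota$.

For each $v$, list the coordinates with degree-$p$ influence at least $\iota/2$ on some $F^v_{ji}$ or $\hat F^v_{ji}$. Each list has at most $4pk^2/\iota$ members. Suppose that coordinate $a$ shows that $w$ is bad. By convexity of influences, $\pi(a)$ is in the list of $v$ with probability at least $\iota/2$ over the constraints at $w$. So random labels from the lists satisfy a constraint with probability at least $\Pr(w\text{ bad})\,(\iota/2)(\iota/(4pk^2))^2$. For a game of small enough value, it follows that $\Pr(w\text{ bad})\le\gamma^4$.

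Fix a vertex $w$ that is not bad. Let $q_{ji}$ be the mean of $\hat F^w_{ji}$, and put
$$q_i:=\sum_jt_jq_{ji},\qquad G(q):=q^{2-2r}-q^2 .$$
By the eigenvalue bound and (10), the expectation of $\hat F^w_{ji}(x)\hat F^w_{ji}(x')$ within block $j$ is at least $q_{ji}^2-G(q_{ji})-\eta$. With (12) this gives
$$c_w\ge\sum_i\Big(q_i^2+\sum_jt_j^2\big[\delta(q_{ji}-q_i)^2-(1+2\delta)G(q_{ji})\big]\Big)-\gamma^4.\tag{14}$$

Put $b_i:=\delta\max\{\mu_i,\gamma^2\}$ and $\epsilon_i:=b_i^{-2r}-1$. Since $2r\ln(1/b_i)\le5\delta^3$, we have
$$\epsilon_i\le6\delta^3,\qquad\epsilon_i\le(1+2\delta)\,2r\ln(1/\mu_i).\tag{15}$$
For $q\ge b_i$ we have $G(q)\le\epsilon_iq^2$. For $q<b_i$ we have $G(q)\le\epsilon_ib_iq$, because $G(q)/q$ increases on $(0,1/4]$. Therefore, for all $q\in[0,1]$,
$$G(q)\le\epsilon_i\big((1+\delta)q^2+\delta\mu_i^2+\gamma^2q\big).$$
Insert this into (14), together with
$$q_{ji}^2\le(1+\delta)q_i^2+(1+1/\delta)(q_{ji}-q_i)^2 .$$
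By (15), the total coefficient of $t_j^2(q_{ji}-q_i)^2$ is at least $\delta-7\delta^2>0$, so these terms can be dropped. As $\sum_iq_{ji}=1$, we obtain
$$c_w\ge\sum_i\big(1-(1+5\delta)T\epsilon_i\big)q_i^2-2\delta T\sum_i\epsilon_i\mu_i^2-T\gamma^2-\gamma^4 .$$

For bad $w$, the same inequality holds after subtracting one from the right-hand side. The coefficients of the $q_i^2$ are positive, and the size constraints say that $\mathbb E_wq_i=\mu_i$. Jensen's inequality and (15) now give
$$c(X)\ge\gamma-(1+7\delta)T\sum_i\epsilon_i\mu_i^2-T\gamma^2-2\gamma^4\ge\gamma-(1+10\delta)TrW-2\gamma^4 .$$
In the last step we used $rW\ge\delta^3\gamma$. The lemma follows from (11) and $W\le2\gamma L$. □

*Proof of Theorem 1(ii).* Take $\zeta\le\gamma^4$ small enough for Lemma 10. Suppose that a labeling $\ell$ satisfies a constraint with probability at least $1-\zeta$. Put all copies of $(v,j,x)$ into part $x_{\ell(v)}$. Part $i\in I_j$ then has size exactly $nt_j\nu_j(i)=m_i$. By (13), an edge is cut whenever both of its constraints are satisfied. So the optimum is at least $1-2\zeta$. Together with Lemma 10, this proves the hardness statement, with $\delta\le\varepsilon/13$ and $C=12\delta^{-3}$.

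Now apply the construction to the Khot–Vishnoi game. Lemma 10 bounds the optimum. The vectors $b_{va}:=v_a\otimes v_a/\sqrt N$ have nonnegative inner products. For fixed $v$ they are orthogonal, and their sum is a unit vector $z_0$ that does not depend on $v$. For a copy $u$ of $(v,j,x)$, put
$$z_{ui}:=\sum_{a:\,x_a=i}b_{va}.$$
These vectors satisfy (1). For the size constraint, note that for fixed $v$ and $a$, a fraction $\mu_i$ of the vertices over $v$ have $x_a=i$.

Consider an edge $uu'$ generated by $(w,v,\pi)$ and $(w,v',\pi')$. The inner products $\langle b_{v\pi(a)},b_{v'\pi'(a')}\rangle$ are nonnegative and sum to one over all $a,a'$. By (13), none with $a=a'$ occurs in $y_{uu'}$. Also $\langle v_{\pi(a)},v'_{\pi'(a)}\rangle\ge1-4\zeta$ by the triangle inequality. Hence
$$y_{uu'}\le1-(1-4\zeta)^2\le8\zeta .$$
The value of $\mathrm{GPP_{ZWN}}$ is thus at least $1-8\zeta$, which proves the unconditional statement. □

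## 6 Conclusion

Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have determined the order of the best advantage for every fixed size vector with small parts. This order depends on the sizes only through their sum of squares and the largest size. The first of these is the quantity that appears in the matrix lifting relaxation. We have also found the leading constant when $\mu_1^2\ln(1/\gamma)=o(\gamma)$.

Two questions remain open. We do not know the leading constant when $\Psi$ is comparable to $\Phi$ or larger. We also do not know whether the advantage $(1-o(1))\Phi$ can be attained on all graphs in time polynomial in both $n$ and $1/\gamma$, for instance by rounding $\mathrm{GPP_{ZWN}}$ directly.
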